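# A second-moment proof of oracle efficiency for the single-index link function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gu and Yang (2015) showed, under smoothness and moment conditions and for undersmoothing bandwidths $h$ with $nh^4\to\infty$, that replacing the single-index coefficient vector by a $\sqrt n$-consistent estimator changes the kernel estimator of the link function by $O_p(n^{-1/2})$, uniformly on compact interior intervals. We give a short proof of their theorem, whose only probabilistic tool is a variance calculation. For local polynomials of any fixed degree, it yields the bound $O_p(n^{-1/2}+n^{-1}h^{-2})$ whenever $h\to0$ and $nh^2\to\infty$. We assume bounded predictors, bounded conditional error variance and a compactly supported $C^2$ kernel density. Near the interval of interest, the link must be Lipschitz and the index density bounded away from zero and infinity.

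**MSC 2020 subject classifications:** Primary 62G08; secondary 62G15, 62G20.

**Keywords and phrases:** Kernel, link function, local polynomial, oracle efficiency, single-index, Sobolev inequality.

## 1. Introduction

A regression function of many variables is hard to estimate unless some structure is imposed on it. The single-index model supplies such structure by assuming that

$$Y=g(\mathbf X^T\theta_0)+\varepsilon,\qquad E(\varepsilon\mid\mathbf X)=0,\tag{1.1}$$

for an unknown vector $\theta_0\in\mathbb R^d$ and an unknown univariate link function $g$. Estimators $\hat\theta$ converging at the rate $n^{-1/2}$ have long been available, see for example [8, 13, 14]. Given one of them, it is natural to estimate $g$ by smoothing $Y$ against $\mathbf X^T\hat\theta$. The question is how far this plug-in estimator $\hat g$ lies from the infeasible estimator $\tilde g$ that uses $\theta_0$.

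Gu and Yang [6, Theorem 1] showed, under conditions recalled in Section 2, that $\hat g-\tilde g$ is uniformly $O_p(n^{-1/2})$ for Nadaraya–Watson (NW) and local linear (LL) smoothers. From this oracle efficiency they derived a simultaneous confidence band (SCB) for $g$. Their proof bounds a succession of kernel sums by moment expansions, Bernstein's inequality, discretization and the Borel–Cantelli lemma, together with truncation of the errors. It is written out for the NW estimator and outlined for the LL estimator.

Among related works, [10] also constructed SCBs for the link, and [3] extended oracle efficiency to partially linear models for longitudinal data. For general generated covariates, [11] expanded the LL version of $\hat g-\tilde g$ uniformly, using empirical process theory and subexponential errors. For the NW estimator after dimension reduction, [5] proved uniform consistency and pointwise equivalence to the infeasible estimator.

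We prove the theorem of [6] in full, for both estimators at once and under weaker assumptions, with no truncation, discretization or exponential inequality. The point is that sharp uniform rates for kernel sums are not needed. With $h$ the bandwidth, second moments alone bound a centered kernel sum uniformly by the crude rate

$$r=r_n=n^{-1/2}h^{-1}.\tag{1.2}$$

The arguments of the kernel also move by $O_p(r)$ when $\theta_0$ is replaced by $\hat\theta$. After the responses are centered at $g(x)$, every term of $\hat g(x)-\tilde g(x)$ turns out to be of order $hr$ or $r^2$. Now $hr=n^{-1/2}$, and $r^2=o(n^{-1/2})$ is exactly the condition $nh^4\to\infty$ assumed in [6].

The ingredients have earlier sources. The split into bias, noise and denominator, and the Taylor expansion of the kernel, are taken from [6]. The rate (1.2) was obtained by Fourier inversion in [12] for densities and in [2] for regression, and [1] applied that method to estimated regressors. We derive the rate from the classical one-dimensional Sobolev inequality. Our contribution is to show that these tools suffice for the uniform $n^{-1/2}$ comparison.

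Section 2 gives the assumptions and results. Section 3 deduces the main theorem from two propositions, one probabilistic and one deterministic. Both are proved in the Appendix.

## 2. Main results

Let $(\mathbf X_i,Y_i,\varepsilon_i)$, $1\le i\le n$, be an i.i.d. sample from (1.1), and fix an interval $[a_0,b_0]$ with $a_0<b_0$. For a point $x$ and a bandwidth $h=h_n$, write

$$U_i=\mathbf X_i^T\theta_0,\qquad v_i=\frac{U_i-x}{h},\qquad \hat v_i=\frac{\mathbf X_i^T\hat\theta-x}{h}.$$

Fix a kernel $K$ and a degree $p\ge0$. Let $\mathbf e=(1,0,\dots,0)^T\in\mathbb R^{p+1}$ and

$$q(v)=(1,v,\dots,v^p)^T,\qquad L(v)=K(v)q(v),\qquad Q(v)=K(v)q(v)q(v)^T.$$

The infeasible and plug-in local polynomial estimators (see [4]) are

$$\tilde g(x)=\mathbf e^T\Big\{\sum_{i=1}^nQ(v_i)\Big\}^{-1}\sum_{i=1}^nL(v_i)Y_i,\qquad
\hat g(x)=\mathbf e^T\Big\{\sum_{i=1}^nQ(\hat v_i)\Big\}^{-1}\sum_{i=1}^nL(\hat v_i)Y_i.\tag{2.1}$$

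For $p=0$ these are the estimators $\tilde g_{\rm NW},\hat g_{\rm NW}$ of [6]. For $p=1$ they are $\tilde g_{\rm LL},\hat g_{\rm LL}$, since dividing the regressor by $h$ does not alter a fitted intercept.

We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\infty$ for the supremum over $[a_0,b_0]$. In the following assumptions, $J=[a_0-\tau,b_0+\tau]$ for some $\tau>0$.

(B1) $|\hat\theta-\theta_0|=O_p(n^{-1/2})$.

(B2) *$|\mathbf X|\le\rho$ for a constant $\rho>0$. On $J$, the index $\mathbf X^T\theta_0$ has a density $f$ with $0<c_1\le f\le c_2<\infty$.*

(B3) *$g$ is Lipschitz on $J$.*

(B4) *$K\in C^2(\mathbb R)$ is a probability density vanishing outside $[-1,1]$.*

(B5) *$E(\varepsilon^2\mid\mathbf X)\le C_\sigma^2$ for a constant $C_\sigma>0$.*

(B6) *The bandwidth is nonrandom, $h\to0$ and $nh^2\to\infty$.*

The estimator $\hat\theta$ may depend on the sample in any way.

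**Theorem 1.** *Let Assumptions (B1)–(B6) hold and fix $p\ge0$. With probability tending to one, both estimators in (2.1) are defined on all of $[a_0,b_0]$, and*

$$\|\hat g-\tilde g\|_\infty=O_p\big(n^{-1/2}+n^{-1}h^{-2}\big).$$

Assumptions (A1)–(A7) of [6] imply ours, as follows.

- (A1) is (B1).
- (A2) and (A3) require $\mathbf X$ to be bounded and, on an open interval $(a,b)\supset[a_0,b_0]$, $f$ to be continuous and positive and $g$ to be $C^2$. They give (B2) and (B3) for any $J\subset(a,b)$.
- (A4) requires smooth joint densities for the index together with one or two coordinates of $\mathbf X$. We do not use it.
- (A5) adds to (B4) that $K$ is symmetric and $K''$ is Lipschitz.
- (A6) adds to (B5) a bounded conditional moment of order greater than $5/2$, and that the conditional variance is continuous and bounded away from zero.
- (A7) requires $nh^4\to\infty$ and $nh^5\log n\to0$. It gives (B6), and also $n^{-1}h^{-2}=n^{-1/2}(nh^4)^{-1/2}=o(n^{-1/2})$.

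Taking $p=0$ and $p=1$, we therefore recover the main theorem of [6].

**Corollary 1** ([6], Theorem 1)**.** *Under Assumptions (B1)–(B6) with $nh^4\to\infty$, and in particular under Assumptions (A1)–(A7) of [6],*

$$\|\hat g_{\rm NW}-\tilde g_{\rm NW}\|_\infty=O_p(n^{-1/2}),\qquad \|\hat g_{\rm LL}-\tilde g_{\rm LL}\|_\infty=O_p(n^{-1/2}).$$

**Remark 1.** The application to SCBs is the same as in [6]. Let $a_n=[2\log\{(b_0-a_0)/h\}]^{1/2}$, and let $w$ be a positive function bounded away from zero on $[a_0,b_0]$. Under the assumptions of Corollary 1,

$$a_n\sqrt{nh}\,\Big|\,\|(\hat g-g)/w\|_\infty-\|(\tilde g-g)/w\|_\infty\Big|=O_p(a_nh^{1/2})=o_p(1).$$

Hence any limit law on this scale for the maximal deviation of $\tilde g$ also holds for $\hat g$. The limit law for $\tilde g$ is a separate result about ordinary kernel regression, which [6] takes from [7, 9]. It is neither used nor reproved here.

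## 3. Decomposition

From now on $x\in[a_0,b_0]$, and $n$ is so large that $3h\le\tau$. The letter $C$ denotes constants that do not depend on $n$, $x$ or the sample. We suppress the argument $x$, and write $A=U_p(s_n)$ when $\sup_{x\in[a_0,b_0]}|A(x)|=O_p(s_n)$.

Define the design matrix, the bias term and the noise term by

$$M=\frac1{nh}\sum_{i=1}^nQ(v_i),\qquad
B=\frac1{nh}\sum_{i=1}^nL(v_i)\{g(U_i)-g(x)\},\qquad
V=\frac1{nh}\sum_{i=1}^nL(v_i)\varepsilon_i.$$

Define $\hat M,\hat B,\hat V$ by replacing $v_i$ with $\hat v_i$, leaving $g(U_i)$ unchanged. Because $Q(v)\mathbf e=L(v)$, the estimators (2.1) reproduce constants. Thus, whenever the inverses exist,

$$\tilde g-g=\mathbf e^TM^{-1}(B+V),\qquad \hat g-g=\mathbf e^T\hat M^{-1}(\hat B+\hat V).$$

Subtracting gives

$$\hat g-\tilde g=\mathbf e^T\hat M^{-1}\Big\{(\hat B-B)+(\hat V-V)-(\hat M-M)M^{-1}(B+V)\Big\}.\tag{3.1}$$

The three differences in (3.1) are controlled by two further sums, neither of which involves $\hat\theta$:

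$$G=\frac1{nh}\sum_{i=1}^nL'(v_i)\mathbf X_i^T\varepsilon_i,\qquad
D=\frac1{nh}\sum_{i=1}^nI\{|v_i|\le2\}\,(1+|\varepsilon_i|).$$

**Proposition 1.** *Under Assumptions (B2) and (B4)–(B6), with $r$ as in (1.2),*

$$M-EM=U_p(r),\qquad V=U_p(r),\qquad G=U_p(r),\qquad D=U_p(1).$$

*Moreover, the eigenvalues of $EM$ are bounded below by a constant $\lambda>0$ that does not depend on $n$ or $x$.*

**Proposition 2.** *Let $\delta=\rho|\hat\theta-\theta_0|/h$. Under Assumptions (B2)–(B4), on the event $\{\delta\le1\}$ and for all $x\in[a_0,b_0]$,*

$$|B|\le ChD,\qquad |\hat M-M|\le C\delta D,\qquad |\hat B-B|\le Ch\delta D,\qquad |\hat V-V|\le C(\delta|G|+\delta^2D).$$

*Proof of Theorem 1.* We have $\delta=O_p(r)$ by (B1) and $r\to0$ by (B6), so $P(\delta\le1)\to1$. The two propositions then give

$$B+V=U_p(h+r),\qquad \hat M-M=U_p(r),\qquad \hat B-B=U_p(hr),\qquad \hat V-V=U_p(r^2).$$

Both symmetric matrices $M$ and $\hat M$ equal $EM+U_p(r)$. With probability tending to one, they are therefore invertible for every $x\in[a_0,b_0]$, with inverses of norm at most $2/\lambda$. Substituting in (3.1),

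$$\hat g-\tilde g=U_p(hr+r^2)=U_p\big(n^{-1/2}+n^{-1}h^{-2}\big).\qquad\square$$

## Appendix

All uniformity in $x$ comes from the following lemma.

**Lemma 1.** *Let $(U_i,W_i)$, $1\le i\le n$, be i.i.d. pairs of real random variables with $EW_1^2<\infty$. For a continuous, compactly supported function $\varphi$, put*

$$F_\varphi(x)=\frac1{nh}\sum_{i=1}^n\Big[\varphi\Big(\frac{U_i-x}h\Big)W_i-E\Big\{\varphi\Big(\frac{U_i-x}h\Big)W_i\Big\}\Big].$$

*If $\varphi$ is also continuously differentiable, then*

$$E\sup_{x\in\mathbb R}F_\varphi(x)^2\le r^2\,EW_1^2\int\{\varphi^2+(\varphi')^2\}.$$

*In particular, $F_\varphi=U_p(r)$ by Markov's inequality.*

*Proof.* By dominated convergence, $F_\varphi$ tends to zero at $-\infty$ and has the continuous derivative $-h^{-1}F_{\varphi'}$. Hence, for every $x$,

$$F_\varphi(x)^2=-\frac2h\int_{-\infty}^xF_\varphi F_{\varphi'}\le\frac1h\int_{\mathbb R}\big(F_\varphi^2+F_{\varphi'}^2\big).\tag{A.1}$$

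For $\chi=\varphi$ or $\chi=\varphi'$, the variable $F_\chi(x)$ is a sum of independent centered terms. Adding their variances and using Fubini's theorem,

$$\frac1h\,E\int_{\mathbb R}F_\chi^2\le\frac1{nh^3}\,E\Big\{W_1^2\int_{\mathbb R}\chi^2\Big(\frac{U_1-x}h\Big)dx\Big\}=r^2\,EW_1^2\int\chi^2.$$

Now take the supremum over $x$ in (A.1), and then the expectation. $\square$

### A.1. Proof of Proposition 1

By (B4), the entries of $Q$, $L$ and $L'$ are continuously differentiable with compact support. Apply Lemma 1 to these entries with $W_i=1$, $W_i=\varepsilon_i$ and $W_i=X_{il}\varepsilon_i$ respectively, where $X_{il}$ is the $l$-th coordinate of $\mathbf X_i$. These weights are square integrable by (B2) and (B5). Since $E(\varepsilon\mid\mathbf X)=0$ gives $EV=0$ and $EG=0$, the first three bounds follow.

For $D$, fix a $C^1$ function $\psi$ with $I_{[-2,2]}\le\psi\le I_{[-3,3]}$, and take $W_i=1+|\varepsilon_i|$. By (B2), (B5) and Lemma 1,

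$$0\le D\le h^{-1}E\{\psi(v_1)(1+|\varepsilon_1|)\}+F_\psi\le6c_2(1+C_\sigma)+U_p(r)=U_p(1).$$

Finally, for a unit vector $\mathbf u\in\mathbb R^{p+1}$,

$$\mathbf u^T(EM)\mathbf u=\int K(v)\{\mathbf u^Tq(v)\}^2f(x+hv)\,dv\ge c_1\int K(v)\{\mathbf u^Tq(v)\}^2dv.$$

The right side is positive, because $K$ is a density and a nonzero polynomial has finitely many zeros. It is continuous in $\mathbf u$, so its minimum over the unit sphere serves as $\lambda$. $\square$

### A.2. Proof of Proposition 2

Since $\hat v_i-v_i=\mathbf X_i^T(\hat\theta-\theta_0)/h$, we have $|\hat v_i-v_i|\le\delta\le1$. If $|v_i|>2$, then $|\hat v_i|>1$, and observation $i$ contributes to none of the sums. If $|v_i|\le2$, then $U_i\in J$, and (B3) and (B4) give

$$|g(U_i)-g(x)|\le Ch,\qquad |L(v_i)|\le C,\qquad |L(\hat v_i)-L(v_i)|+|Q(\hat v_i)-Q(v_i)|\le C\delta.$$

Summing over these $i$ proves the bounds on $B$, $\hat M-M$ and $\hat B-B$.

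As $L''$ is bounded, Taylor's formula gives

$$\big|L(\hat v_i)-L(v_i)-L'(v_i)\mathbf X_i^T(\hat\theta-\theta_0)/h\big|\le C\delta^2.$$

Multiplying by $|\varepsilon_i|/(nh)$ and summing over the same $i$, we obtain

$$\big|\hat V-V-G(\hat\theta-\theta_0)/h\big|\le C\delta^2D.$$

Since $|\hat\theta-\theta_0|/h=\delta/\rho$, the bound on $\hat V-V$ follows. $\square$
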